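\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathbf{f}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Filter Taps in Manifold Neural Networks:\\ From Generic Signals Back to Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold neural networks (MNNs) filter a signal by integrating its heat diffusion over all times. An implementation keeps only $K$ time samples, or taps. We ask how many taps are needed for the network to retain the whole geometry. Consider a closed connected smooth Riemannian manifold of dimension $d\ge2$ that carries $F$ input features. We prove that if $F(K-1)\ge d(d+5)/2+1$, then for a generic smooth input the pooled outputs of one-layer $K$-tap networks, taken over all weights, determine the manifold up to isometry among all closed connected smooth Riemannian manifolds of dimension $d$. The bound does not depend on the sampling interval, the curvature, the volume or the topology. Conversely, if $d\ge4$ and $F(K-1)\le d(d-3)/2$, a generic pair of a metric and an input shares all these outputs with infinitely many pairwise non-isometric metrics. The number of scalar diffusion steps needed for generic identification is therefore $d^2/2+O(d)$.
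\end{abstract}

\begin{IEEEkeywords}
Manifold neural networks, filter taps, heat diffusion, expressive power, inverse problems
\end{IEEEkeywords}

\section{Introduction}

Convolutional architectures have been carried from regular grids to graphs, meshes and point clouds \cite{bronstein,gama}. On a curved domain there are no translations, and heat diffusion is a common substitute for them \cite{sharp}. Diffusion depends only on the intrinsic geometry, so the same trained weights can be used on different shapes and on different samplings of one shape.

Wang, Ruiz and Ribeiro \cite{wrr} defined manifold neural networks (MNNs) from this principle. Their filters integrate the heat flow against an impulse response, and two discretizations turn an MNN into a graph neural network (GNN). Space is sampled by a point cloud, a step they support with a convergence result. Time is sampled at a fixed interval and cut off after $K$ taps. No limit is taken in this second step. The interval stays equal to one, $K$ stays small, and each step damps high frequencies exponentially. It is not clear how much of a shape such a network can still see.

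We show that, for generic inputs, it can see all of it. With one input feature on a closed connected smooth manifold of dimension $d\ge2$, one layer and $K=(d+1)(d+4)/2$ taps determine the manifold among all those of the same dimension. No correspondence between the points of two shapes is assumed. For $d\ge4$ the statement is false with $K=(d-1)(d-2)/2$ taps, so the leading term $d^2/2$ is exact. Between these two values we do not locate the threshold. The main step of the proof compares two estimates for the singular values of a difference of heat operators. If a competing metric could follow every perturbation of the input, the recursion between successive taps would make them decay like $\exp(-cj^{1+2/d})$. We prove that they cannot decay faster than $\exp(-Cj^{2/d})$.

Earlier work on expressive power describes GNNs through the Weisfeiler--Leman test \cite{xu,boker} and shows that random input features overcome that test on graphs of bounded size \cite{abboud}. Inference of a graph from diffused signals is studied in \cite{segarra}. A manifold is determined by its whole heat semigroup \cite{arendt}, and also by one local measurement of a fractional diffusion with a designed source over a time interval \cite{lassas}. In a Euclidean domain, the principal part of a parabolic equation can be recovered from finitely many chosen inputs when time-continuous boundary data are also available \cite{yuan}. Final-time data give generic local well-posedness for a lower-order coefficient \cite{choulli}. We know of no earlier global uniqueness theorem for an arbitrary smooth metric from finitely many snapshots of one heat flow.

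Three ideas in our proof are borrowed. Embedding a space by time-delayed measurements is due to Takens \cite{takens}. Reading the coefficients of an operator from the second derivatives of finitely many functions is the method of Bal and Uhlmann \cite{bal}, and the condition it needs is the freeness used by Nash \cite{nash}. The reduction of a genericity question to finite dimensions follows Smale \cite{smale}.

Section \ref{sec:filters} recalls manifold filters and defines generic inputs. Section \ref{sec:mnn} describes the information in the outputs of a one-layer MNN. Section \ref{sec:main} states the results in the time domain and then returns to graphs. Section \ref{sec:conclusion} concludes, and the main proofs are in the Appendix.

\section{Manifold Filters in Discrete Time}\label{sec:filters}

\subsection{Preliminary Definitions}

All manifolds are smooth, compact, connected, without boundary, and of dimension $d\ge2$. Metrics and signals are smooth unless stated otherwise. A metric $g$ on $\M$ has volume measure $\mu$ and Laplace--Beltrami (LB) operator $\Lap=-\dv\circ\nabla$. The eigenvalues are $0=\lambda_0<\lambda_1\le\cdots$, with real orthonormal eigenfunctions $\phi_j$. Weyl's law gives $\lambda_j\ge cj^{2/d}$. A signal is \emph{bandlimited} if it is a finite combination of eigenfunctions. We write $\|\cdot\|_r$ for the norm of the Sobolev space $H^r$, so that $\|\cdot\|_0$ is the $L^2$ norm. The number of components of a metric is
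\[
N_d=d(d+1)/2 .
\]

An input with $F$ features is an element $\f=(f^1,\dots,f^F)$ of $C^\infty(\M)^F$. Some inputs must be excluded, since a constant input reveals only the volume.

\begin{definition}[Negligible set]
A set of inputs is \emph{negligible} if it is contained in a countable union of closed sets $\mathcal N_i$ with the following property. For each $i$ there is a finite-dimensional space $E_i$ of bandlimited inputs such that $\mathcal N_i$ meets every translate of $E_i$ in a Lebesgue null set. A property holds for \emph{generic} inputs if it fails only on a negligible set.
\end{definition}

Each $\mathcal N_i$ has empty interior, so a negligible set is meager. By Fubini's theorem it also has probability zero for every smooth random input whose eigenfunction coefficients are independent and have densities. An example is Gaussian white noise diffused for any positive time.

\subsection{Filters with Finitely Many Taps}

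The manifold filter of \cite{wrr} is $f\mapsto\int_0^\infty\tilde h(t)e^{-t\Lap}f\,dt$. Sampling time with interval $T_s$ and keeping $K\ge2$ terms gives
\begin{equation}
f\longmapsto\sum_{k=0}^{K-1}h_kS^kf,\qquad S=e^{-T_s\Lap}.
\end{equation}
We take $T_s=1$. Any other interval reduces to this one when every metric $g$ is replaced by $g/T_s$.

\begin{definition}[Tap map]
The \emph{tap map} of $(\M,g,\f)$ is
\[
U:\M\to\R^{FK},\qquad U(x)=\big(S^kf^q(x)\big)_{1\le q\le F,\ 0\le k\le K-1}.
\]
Its computation takes $m=F(K-1)$ applications of $S$ to scalar signals. We call these \emph{diffusion steps}.
\end{definition}

\section{One-Layer Manifold Neural Networks}\label{sec:mnn}

A feature of a one-layer MNN applies a filter to each input feature, adds the results and a bias $\beta$, and applies the ReLU $\sigma(t)=\max(t,0)$. Pooling over the manifold gives the \emph{readout}
\begin{equation}\label{eq:readout}
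R(h,\beta)=\int_\M\sigma\big(h\cdot U(x)+\beta\big)\,d\mu(x),\qquad h\in\R^{FK},\ \beta\in\R .
\end{equation}
The readouts are functions of the push-forward measure $U_\#\mu$, and they determine it. Indeed, the distributional derivative $\partial_\beta^2R(h,\cdot)$ is the push-forward of $\mu$ by $-h\cdot U$, and these projections give the Fourier transform of $U_\#\mu$. The network therefore sees the distribution of the tap vectors, but not the points at which they occur.

\begin{definition}[Identifiability]
Two triples $(\M,g,\f)$ and $(\M',g',\f')$ are \emph{isomorphic} if there is an isometry $\pi:\M'\to\M$ with $\f'=\f\circ\pi$. A triple is \emph{identified by $K$ taps} if every triple of the same dimension that has the same readouts \eqref{eq:readout} for all $(h,\beta)$ is isomorphic to it.
\end{definition}

The restriction on the dimension is necessary, because taking the product with a circle of length one changes no readout. The competing triple is otherwise arbitrary. In particular, it need not be generic.

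If a triple is identified by $K$ taps, its one-layer readouts determine the pooled output of every MNN on it, whatever the depth and the impulse responses. Identifiability also gives universal approximation. Take a compact family of such triples, all of one dimension, on which the readouts vary continuously. By the Stone--Weierstrass theorem, every continuous isomorphism-invariant label on this family is a uniform limit of polynomials in finitely many readouts.

\section{Identification after Discretization}\label{sec:main}

\subsection{Taps in the Time Domain}

Our main result bounds the number of diffusion steps in terms of the dimension alone.

\begin{theorem}\label{thm:upper}
Let $(\M,g)$ be any closed connected smooth Riemannian manifold of dimension $d\ge2$, and let
\[
F(K-1)\ \ge\ N_d+2d+1 .
\]
Then $(\M,g,\f)$ is identified by $K$ taps for generic $\f\in C^\infty(\M)^F$.
\end{theorem}
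\begin{proof} See Appendix \ref{app:upper}. \end{proof}

On a surface, eight diffusion steps suffice. They can come from one feature and nine taps, or from eight features and two taps. The values $F=3$, $K=5$ used in \cite{wrr} also meet the bound. The theorem makes no claim about any particular input, such as the coordinate functions, or about bandlimited inputs, which form a negligible set.

The next theorem shows that the leading term $N_d$ cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $\M$ be any closed connected smooth manifold of dimension $d\ge4$, and let
\[
1\le F(K-1)\ \le\ N_d-2d .
\]
There is a $C^\infty$-open and dense set of pairs $(g,\f)$ with the following property. Infinitely many pairwise non-isometric smooth metrics on $\M$ have the same volume measure as $g$ and, for the input $\f$, the same tap map. In particular, $(\M,g,\f)$ is not identified by $K$ taps.
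\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

A nonempty open set of inputs is not negligible, so the conclusion of Theorem \ref{thm:upper} fails in this range. The failure persists when the correspondence between points is known.

Inverting the heat flow is exponentially unstable, and one might expect the same of Theorem \ref{thm:upper}. For nearby metrics on the same manifold, the dependence is in fact H\"older.

\begin{proposition}\label{prop:stable}
Under the hypotheses of Theorem \ref{thm:upper}, the following holds for generic $\f$. For each integer $r>d/2+3$ there are $C,\theta,\varepsilon>0$, depending on $g$, $\f$ and $r$, such that every metric $g'$ on $\M$ with $\|g'-g\|_{r+1}<\varepsilon$ satisfies
\[
\|g'-g\|_r\le C\Big(\sum_{q=1}^F\sum_{k=0}^{K-2}\|(S'-S)S^kf^q\|_{r+2}\Big)^{\theta},
\]
where $S'$ is the heat operator of $g'$ at time one.
\end{proposition}
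\begin{proof} See Appendix \ref{app:stable}. \end{proof}

\subsection{Graphs in the Space Domain}

The graphs in \cite{wrr} are complete and have positive weights. Among all such graphs, no bound independent of the size is possible.

\begin{proposition}\label{prop:graph}
Let $\mathbf L$ be the Laplacian of a complete graph on $n$ nodes with positive weights. If $F(K-1)\le n-2$, then for every input there are infinitely many pairwise non-isomorphic such graphs with the same taps.
\end{proposition}
\begin{proof}
Choose a unit vector $\mathbf v$ orthogonal to $\mathbf 1$ and to the $F(K-1)$ vectors to which $e^{-\mathbf L}$ is applied. For small $\varepsilon$, the matrix $\mathbf L_\varepsilon=-\log(e^{-\mathbf L}+\varepsilon\mathbf v\mathbf v^{\mathsf T})$ is symmetric, annihilates $\mathbf 1$, and has negative off-diagonal entries. It is thus a graph Laplacian, and it gives the same taps. The traces of the matrices $e^{-\mathbf L_\varepsilon}$ are all different.
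\end{proof}

Telling apart the manifolds behind two graph sequences requires far fewer steps. Suppose that $\mu(\M)=1$, and let $\mathbf P_n$ evaluate signals at $n$ independent points drawn from $\mu$. Call graph Laplacians $\mathbf L_n$ on these points \emph{consistent} if
\begin{equation}\label{eq:consistent}
n^{-1/2}\big|e^{-k\mathbf L_n}\mathbf P_nf-\mathbf P_nS^kf\big|\longrightarrow0\quad\text{in probability}
\end{equation}
for every $k$ and every bandlimited $f$. This is the convergence considered in \cite[Prop.~1]{wrr}. It extends to all smooth $f$ by uniform approximation, because $e^{-k\mathbf L_n}$ contracts the Euclidean norm and $S$ contracts the supremum norm.

By \eqref{eq:consistent} and the law of large numbers, the node average of a one-layer GNN feature converges in probability to $R(h,\beta)$. Take a triple as in Theorem \ref{thm:upper} and any non-isomorphic triple of the same dimension, both of unit volume and both sampled consistently. Some readout differs between them. Thresholding the corresponding $K$-tap GNN feature then separates the two graph sequences with probability tending to one.

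\section{Conclusion}\label{sec:conclusion}

For generic inputs, discretizing an MNN in time loses no information about a closed manifold of known dimension once $N_d+2d+1$ diffusion steps are kept. For $d\ge4$, keeping at most $N_d-2d$ steps generically does lose information. The exact threshold between these values remains open, as does a lower bound of this kind for $d=2,3$.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a background metric, with connection $\nabla$, to define Sobolev norms. A second-order operator without constant term has the form $-a\cdot\nabla^2-b\cdot\nabla$. Its \emph{coefficients} $(a,b)$ form a section of the bundle $\mathcal V=\mathrm{Sym}^2T\M\oplus T\M$, which has rank $N_d+d$. We write $\mathbf c(g)$ for the coefficients of the LB operator of $g$.

Functions $v_1,\dots,v_p$ are \emph{free} if, at every point, no nonzero $(a,b)$ satisfies $a\cdot\nabla^2v_i+b\cdot\nabla v_i=0$ for all $i$. In that case the coefficients of such an operator $D$ are obtained from $(Dv_i)_i$ by a smooth bundle map. Freeness is a $C^2$-open condition. Put
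\[
I=\{(q,k):1\le q\le F,\ 0\le k\le K-2\},\qquad I'=I\setminus\{(1,0)\}.
\]

\subsection{Generic Tap Maps}

We use two observations.

(J) \emph{Jets of different taps are independent.} Let $\delta_{qk}$ be finitely many distributions of finite support, not all zero. Then $\f\mapsto\sum\langle\delta_{qk},S^kf^q\rangle$ is a nonzero functional. Otherwise $\sum_kS^k\delta_{qk}=0$ for each $q$. Take $q$ and the least $k$ with $\delta_{qk}\ne0$. Since $S$ is injective on distributions, $\delta_{qk}=-\sum_{l\ge1}S^l\delta_{q,k+l}$. The right side is smooth, which is impossible.

(C) \emph{Counting.} Let $A_\vartheta:C^\infty(\M)^F\to\R^n$ be continuous linear surjections that depend smoothly on a point $\vartheta$ of a manifold of dimension $p<n$. Then $\bigcup_\vartheta\ker A_\vartheta$ is negligible. To see this, note that bandlimited inputs are dense. We can therefore cover the parameter manifold by countably many compact sets $\Theta_i$ such that, near $\Theta_i$, all $A_\vartheta$ are onto when restricted to one finite-dimensional bandlimited space $E_i$. The set $\bigcup_{\vartheta\in\Theta_i}\ker A_\vartheta$ is closed. For fixed $\f$, the solutions $(\vartheta,e)$ of $A_\vartheta(\f+e)=0$, with $\vartheta$ near $\Theta_i$ and $e\in E_i$, form a manifold of dimension $p+\dim E_i-n<\dim E_i$. Its projection to $E_i$ is null.

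\begin{lemma}\label{lem:free}
If $m\ge N_d+2d+1$, then for generic $\f$ the map $U$ is an embedding and the functions $S^{k+1}f^q$, $(q,k)\in I'$, are free.
\end{lemma}
\begin{proof}
Apply (C) three times, with surjectivity supplied by (J). The condition $U(x)=U(y)$ with $x\ne y$ consists of $FK>2d$ equations and has $2d$ parameters. The condition $dU_x(v)=0$ with $|v|=1$ consists of $FK$ equations and has $2d-1$ parameters. Failure of freeness consists of $m-1\ge N_d+2d$ equations. Its parameter is a unit vector of $\mathcal V$, and these form a manifold of dimension $N_d+2d-1$.
\end{proof}

\subsection{Differences of Heat Operators}

Let $g_1,g_2$ be metrics on one manifold, with LB operators $\Lap_1,\Lap_2$, and let $S_i=e^{-\Lap_i}$. Put $D=\Lap_1-\Lap_2$ and $\mathbf c=\mathbf c(g_1)-\mathbf c(g_2)$. For smooth $v$, let $v(t)=e^{-t\Lap_1}v$. Differentiating $e^{-s\Lap_2}v(t-s)$ in $s$ gives
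\begin{equation}\label{eq:duh1}
e^{-t\Lap_2}v-v(t)=\int_0^te^{-s\Lap_2}Dv(t-s)\,ds .
\end{equation}
Applying $\Lap_2$ and integrating by parts gives
\begin{equation}\label{eq:duh2}
\Lap_2\big(e^{-t\Lap_2}v-v(t)\big)=Dv(t)-e^{-t\Lap_2}Dv+\int_0^te^{-s\Lap_2}D\Lap_1v(t-s)\,ds .
\end{equation}

\begin{lemma}\label{lem:duhamel}
With a constant $C$ that is locally uniform in $(g_1,g_2,v)$ for the $C^\infty$ topology,
\begin{align}
\|(S_2-S_1)v\|_2&\le C\|\mathbf c\|_0,\label{eq:up}\\
\|DS_1v\|_0&\le C\|(S_2-S_1)v\|_2+C\|\mathbf c\|_{-1}.\label{eq:down}
\end{align}
\end{lemma}
\begin{proof}
The functions $v(t)$, $0\le t\le1$, are bounded in $C^5$. Hence $Dv(t)$ and $D\Lap_1v(t)$ have $H^{-1}$ norm at most $C\|\mathbf c\|_{-1}$. By the spectral theorem, $e^{-s\Lap_2}:H^{-1}\to L^2$ has norm at most $Cs^{-1/2}$ for $0<s\le1$. So \eqref{eq:duh1} and \eqref{eq:duh2} with $t=1$ give
\[
\|(S_2-S_1)v\|_0+\|\Lap_2(S_2-S_1)v-DS_1v\|_0\le C\|\mathbf c\|_{-1}.
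\]
Both claims follow, because $\|DS_1v\|_0\le C\|\mathbf c\|_0$ and $\|w\|_2$ is equivalent to $\|\Lap_2w\|_0+\|w\|_0$.
\end{proof}

A competing manifold will turn out to be a covering of $\M$. So let $\pi:\M'\to\M$ be a finite connected covering, and let $Jf=f\circ\pi$. For a metric $g'$ on $\M'$, with LB operator $\Lap'$ and $S'=e^{-\Lap'}$, define
\[
W=W(g')=S'J-JS .
\]
This operator is bounded from $L^2(\M)$ to $H^2(\M')$, locally uniformly in $g'$. For a bounded operator $T$ between $L^2$ spaces, let $s_j(T)$ be its distance from the operators of rank at most $j$.

\begin{lemma}\label{lem:singular}
If $g'\ne\pi^*g$, there is $C$ such that $s_j(W)\ge\exp(-Cj^{2/d})$ for all large $j$.
\end{lemma}
\begin{proof}
Choose a point where $g'\ne\pi^*g$, and use $\pi$ to identify a coordinate ball around it with a ball in $\M$. There is $\psi\in C_c^\infty(\R^d)$ such that
\[
\kappa(x)=\sum_{\alpha,\beta}(g'^{\alpha\beta}-g^{\alpha\beta})(x)\int_{\R^d}\partial_\alpha\psi\,\partial_\beta\psi
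\]
is nonzero at that point. For example, take a bump that oscillates rapidly along a covector whose two lengths differ. Shrink the ball so that $\kappa$ has one sign and is bounded away from zero.

For large $\Lambda$, place $N\ge c\Lambda^d$ translates of $\psi(\Lambda\,\cdot)$ with disjoint supports in the ball. Normalize them to orthonormal families $h_i\in L^2(\M,g)$ and $h_i'\in L^2(\M',g')$, the latter supported in the chosen sheet. By scaling, with one sign for all $i$,
\begin{equation}\label{eq:bumps}
\pm\langle(\Lap'J-J\Lap)h_i,h_i'\rangle\ge c\Lambda^2,\qquad \|\Lap^2h_i\|_0+\|\Lap'^2Jh_i\|_0\le C\Lambda^4 .
\end{equation}

We recover the generators from the heat operators by a truncated integral formula for the logarithm. For $A\ge1$, let $\delta=e^{-A\Lambda^2}$ and
\[
\ell(\lambda)=\int_\delta^1\frac{dt}{e^{-\lambda}+t}=\lambda+\log(1+e^{-\lambda})-\log(1+\delta e^{\lambda}).
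\]
For $\lambda\ge0$,
\[
|\ell(\lambda)-\lambda|\le\log2+(\lambda-A\Lambda^2)_+\le1+\frac{\lambda^2}{A\Lambda^2}.
\]
Replacing $\Lap,\Lap'$ by $\ell(\Lap),\ell(\Lap')$ thus changes the inner product in \eqref{eq:bumps} by at most $C+C\Lambda^2/A$. Fix $A$ large. Then, for all large $\Lambda$,
\begin{equation}\label{eq:trace}
\Big|\sum_{i=1}^N\big\langle(\ell(\Lap')J-J\ell(\Lap))h_i,h_i'\big\rangle\Big|\ge\frac c2N\Lambda^2 .
\end{equation}

On the other hand, $\ell(\Lap')J-J\ell(\Lap)=\int_\delta^1G_t\,dt$, where
\[
G_t=(S'+t)^{-1}J-J(S+t)^{-1}=-(S'+t)^{-1}W(S+t)^{-1}.
\]
The first expression gives $\|G_t\|\le C/t$, and the second gives $s_j(G_t)\le s_j(W)/t^2$. Ky Fan's inequality for orthonormal families yields
\[
\sum_{i=1}^N|\langle G_th_i,h_i'\rangle|\le\sum_{i=0}^{N-1}s_i(G_t)\le\frac{Cj}{t}+\frac{Ns_j(W)}{t^2}.
\]
Integrating in $t$ and using \eqref{eq:trace},
\[
\frac c2N\Lambda^2\le CjA\Lambda^2+\frac{Ns_j(W)}{\delta}.
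\]
Take $\Lambda=C_1j^{1/d}$, with $C_1$ so large that $CjA\le cN/4$. Then $s_j(W)\ge c\Lambda^2\delta/4$. For large $j$ this is at least $\delta=\exp(-AC_1^2j^{2/d})$.
\end{proof}

The next lemma says that the discrepancy in the first diffusion step is not controlled by the discrepancies in later steps.

\begin{lemma}\label{lem:recursion}
Let $g'\ne\pi^*g$. For every $B\ge1$ and every $n$ there is an $n$-dimensional space of bandlimited signals on which the quadratic form
\[
\mathcal Q(h)=\|Wh\|_2^2-B\sum_{k=1}^K\|WS^kh\|_2^2
\]
is positive definite.
\end{lemma}
\begin{proof}
The form is bounded on $L^2(\M)$, and bandlimited signals are dense. If the claim fails, the spectral theorem gives a closed subspace $V$ of finite codimension $n_0$ on which $\mathcal Q\le0$.

Let $V_j$ consist of the $h$ that are orthogonal to $\phi_0,\dots,\phi_{j-1}$ and satisfy $S^ih\in V$ for $0\le i<j$. Its codimension is at most $(n_0+1)j$. For $h\in V_j$, put $\alpha_i=\max_{0\le k<K}\|WS^{i+k}h\|_2$. The inequality $\mathcal Q(S^ih)\le0$ gives $\alpha_i\le\sqrt{BK}\,\alpha_{i+1}$ for $i<j$. Therefore
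\[
\|Wh\|_2\le(BK)^{j/2}\alpha_j\le C(BK)^{j/2}\|S^jh\|_0\le C(BK)^{j/2}e^{-j\lambda_j}\|h\|_0 .
\]
By Weyl's law, $s_{(n_0+1)j}(W)\le\exp(-cj^{1+2/d})$ for large $j$. This contradicts Lemma \ref{lem:singular}.
\end{proof}

\subsection{Excluding Competing Metrics}

\begin{lemma}\label{lem:cover}
Let $m\ge N_d+2d+1$, and fix a finite connected covering $\pi:\M'\to\M$. For generic $\f$, the only metric $g'$ on $\M'$ that satisfies
\begin{equation}\label{eq:competitor}
W(g')S^kf^q=0\qquad\text{for all }(q,k)\in I
\end{equation}
is $\pi^*g$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ be the set of pairs $(g',\f)$ that satisfy \eqref{eq:competitor}, with $g'\ne\pi^*g$ and with $\f$ as in Lemma \ref{lem:free}. It is a separable metric space. It therefore suffices to show that each $(g_0,\f_0)\in\mathcal Z$ has a neighborhood $\mathcal O$ in $\mathcal Z$ whose projection to the space of inputs is negligible.

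\emph{Step 1: comparing two solutions.} Let $(g_1,\f_1)$ and $(g_2,\f_2)$ lie in a small neighborhood $\mathcal O$. Put $\mathbf w=\f_1-\f_2$ and $W_2=W(g_2)$, and let $D$ and $\mathbf c$ be as in Lemma \ref{lem:duhamel}, now on $\M'$. For $(q,k)\in I$, set $v_{qk}=JS^kf_1^q$. Equation \eqref{eq:competitor} for the two pairs gives
\begin{equation}\label{eq:two}
S_1v_{qk}=JS^{k+1}f_1^q,\qquad (S_2-S_1)v_{qk}=W_2S^kf_1^q=W_2S^kw^q .
\end{equation}
The functions $S_1v_{qk}$, $(q,k)\in I'$, are free, uniformly on $\mathcal O$. With \eqref{eq:down} this gives
\[
\|\mathbf c\|_0\le C\sum_{I'}\|DS_1v_{qk}\|_0\le C\sum_{I'}\|W_2S^kw^q\|_2+C\|\mathbf c\|_{-1}.
\]
The embedding $L^2\subset H^{-1}$ is compact. So there are $n$ and a bounded linear map $P:L^2\to\R^n$ such that the last term is at most $\frac12\|\mathbf c\|_0+|P\mathbf c|$. Absorb $\frac12\|\mathbf c\|_0$ into the left side. For the remaining index $(1,0)$, \eqref{eq:up} and \eqref{eq:two} give $\|W_2w^1\|_2\le C\|\mathbf c\|_0$. Writing $p_i=P\mathbf c(g_i)$, we obtain a constant $B\ge1$, uniform on $\mathcal O$, such that
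\begin{equation}\label{eq:key}
\|W_2w^1\|_2^2-B\sum_{I'}\|W_2S^kw^q\|_2^2\ \le\ B|p_1-p_2|^2 .
\end{equation}

\emph{Step 2: counting dimensions.} Apply Lemma \ref{lem:recursion} to $g_0$, with this $B$ and with dimension $n+1$. Regard the resulting space $E$ as a space of inputs whose features other than the first are zero. When $g_2=g_0$, the left side of \eqref{eq:key} is positive definite in $\mathbf w\in E$. By \eqref{eq:up}, it remains uniformly so for $g_2$ near $g_0$. It is also a uniformly bounded quadratic form on $L^2$. Shrink $\mathcal O$ accordingly, and so that $P\mathbf c(g')$ is bounded on it. Then \eqref{eq:key} implies
\begin{equation}\label{eq:lip}
\|\mathbf e\|_0\le C\big(|p_1-p_2|+\|\f_1-\f_2-\mathbf e\|_0\big)\qquad\text{for all }\mathbf e\in E .
\end{equation}

Let $\mathcal N$ be the closure of the projection of $\mathcal O$. For each $\f\in\mathcal N$, choose pairs $(g_l,\f_l)\in\mathcal O$ such that $\f_l\to\f$ and $P\mathbf c(g_l)$ converges. Call the limit $p(\f)$. If $\f,\tilde\f\in\mathcal N$ and $\f-\tilde\f\in E$, passing to the limit in \eqref{eq:lip} gives
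\[
\|\f-\tilde\f\|_0\le C|p(\f)-p(\tilde\f)|.
\]
The intersection of $\mathcal N$ with a translate of $E$ is thus a Lipschitz image of a subset of $\R^n$. It is null because $\dim E=n+1$.
\end{proof}

\subsection{End of the Proof}

The fundamental group of $\M$ is finitely generated, so $\M$ has countably many finite connected coverings up to equivalence. A generic $\f$ therefore satisfies Lemma \ref{lem:free}, and also Lemma \ref{lem:cover} for all these coverings at once.

Let $(\M',g',\f')$ have dimension $d$ and the same readouts. By Section \ref{sec:mnn}, $U'_\#\mu'=U_\#\mu$. Comparing supports gives $U'(\M')=U(\M)$. Since $U$ is an embedding, $\pi=U^{-1}\circ U'$ is smooth, and $\pi_\#\mu'=\mu$.

The map $\pi$ has no critical point. Indeed, a ball $B_\varepsilon$ around such a point would satisfy $\mu(\pi(B_\varepsilon))=O(\varepsilon^{d+1})$, whereas $\mu(\pi(B_\varepsilon))\ge\mu'(B_\varepsilon)\ge c\varepsilon^d$. Hence $\pi$ is a finite covering.

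The identity $U'=U\circ\pi$ says that $S'^kf'^q=JS^kf^q$ for $0\le k<K$. This implies $\f'=\f\circ\pi$ and \eqref{eq:competitor}. By Lemma \ref{lem:cover}, $g'=\pi^*g$. The total volumes agree, so $\pi$ has one sheet and is an isometry. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For coefficients $\mathbf c=(a,b)$ with $a$ positive definite, write $\Lap_{\mathbf c}=-a\cdot\nabla^2-b\cdot\nabla$.

\begin{lemma}\label{lem:analytic}
Let $r>d/2+3$ be an integer, and let $t>0$.
\begin{enumerate}
\item[(i)] The operators $e^{-t\Lap_{\mathbf c}}$ and $\Lap_{\mathbf c}e^{-t\Lap_{\mathbf c}}$ are bounded from $L^2$ to $H^{r+2}$, and they depend real-analytically on $\mathbf c\in H^r$.
\item[(ii)] Suppose that $\Lap_{\mathbf c}=\Lap$ is the LB operator of a smooth metric and that $f$ is smooth. The derivative $\dot v$ of $v=e^{-t\Lap_{\mathbf c}}f$ in a direction $\dot{\mathbf c}$ satisfies $\|(1+\Lap)\dot v+\dot\Lap v\|_{r+1}\le C\|\dot{\mathbf c}\|_r$.
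\end{enumerate}
\end{lemma}
\begin{proof}
By elliptic regularity, for large $z$ the map $z+\Lap_{\mathbf c}:H^{j+2}\to H^j$ is an isomorphism for $0\le j\le r$. It is affine in $\mathbf c$. Hence $(z+\Lap_{\mathbf c})^{-r}:L^2\to H^{r+2}$ is analytic in $\mathbf c$. The operator $\Lap_{\mathbf c}$ is sectorial on $L^2$ with domain $H^2$, uniformly under small complex perturbations of $\mathbf c$. Any polynomial in $\Lap_{\mathbf c}$ times $e^{-t\Lap_{\mathbf c}}$ is therefore a convergent Cauchy integral of the resolvent, and is analytic in $\mathbf c$ as an operator on $L^2$. Composing the two proves (i).

For (ii), differentiate \eqref{eq:duh1} and \eqref{eq:duh2}, and use that $e^{-s\Lap}:H^r\to H^{r+1}$ has norm at most $Cs^{-1/2}$ for $0<s\le t$.
\end{proof}

\emph{Step 1: coordinates on the space of metrics.} Let $\rho$ be the density of the volume of $g$ with respect to the background volume. Put $a=\rho g^{-1}$ and $b=\dv a$, with divergence and determinant taken in the background metric. Then
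\[
\det a=\rho^{d-2},\qquad \Lap=-\rho^{-1}(a\cdot\nabla^2+b\cdot\nabla).
\]
Since $d>2$, the tensor $a$ determines $g$, and every positive definite $a$ occurs. Fix an integer $r>d/2+3$ and let
\[
X=\{(a,b)\in H^r(\mathcal V):b=\dv a\}.
\]
Smooth elements are dense in this Hilbert space, by Friedrichs' mollifier lemma. List the signals $S^{k+1}f^q$, $(q,k)\in I$, as $v_1,\dots,v_m$. By Lemma \ref{lem:analytic}, the map
\[
\Phi(a,b)=(\rho,v_1,\dots,v_m)\in H^r\times(H^{r+2})^m
\]
is smooth on the open subset $\{a>0\}$ of $X$. Its derivative $d\Phi$ is norm continuous in $(a,b,\f)$. We must find infinitely many non-isometric smooth metrics in a fiber of $\Phi$.

\emph{Step 2: ellipticity.} For a nonzero covector $\xi$ at $x$, consider the subspace
\[
\{(\dot a,\dot b)\in\mathcal V_x:\ \dot a\xi=0,\ \tr(a^{-1}\dot a)=0\}.
\]
It is cut out by $d+1$ independent equations, so it has dimension $N_d-1$. Call a smooth pair $(g,\f)$ \emph{elliptic} if, for every $(x,\xi)$, the map $(\dot a,\dot b)\mapsto(\dot a\cdot\nabla^2v_i+\dot b\cdot\nabla v_i)_i$ sends this subspace onto $\R^m$.

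This condition is open. It fails exactly when, for some $x$ and some unit vectors $\xi$ and $\alpha\in\R^m$, the subspace annihilates $\sum_i\alpha_iv_i$ at $x$. These are $N_d-1$ equations on $\f$, independent by (J). They involve $2d+m-2<N_d-1$ parameters. By (C), elliptic pairs are dense.

At an elliptic pair, let $\Gamma$ be an invertible pseudodifferential operator on vector fields with principal symbol $|\xi|^{-1}$, and define
\[
A(\dot a,\dot b)=\Big(\Gamma(\dv\dot a-\dot b),\ \ \tr(a^{-1}\dot a),\ \ (\dot a\cdot\nabla^2v_i+\dot b\cdot\nabla v_i)_{i\le m}\Big).
\]
This is a pseudodifferential operator of order zero with surjective principal symbol. So $AA^*$ is elliptic, and $A$ has closed range of finite codimension. Let $G=A^*(AA^*)^+$, where $+$ denotes the generalized inverse, and let $Q=1-GA$. Both operators are pseudodifferential of order zero. The operator $Q$ projects onto $\ker A$, and its principal symbol projects onto the kernel of the symbol of $A$.

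The first component of $A$ vanishes exactly on $X$, and the second equals $(d-2)\dot\rho/\rho$. By Lemma \ref{lem:analytic}(ii),
\[
\rho(1+\Lap)\dot v_i=\dot a\cdot\nabla^2v_i+\dot b\cdot\nabla v_i+\dot\rho\,\Lap v_i
\]
up to a compact operator of $(\dot a,\dot b)$. It follows that $d\Phi$ has closed range of finite codimension, and that $\ker d\Phi=\ker(A+T)$ for a compact operator $T$ on $H^r(\mathcal V)$. The map $(A,Q)$, with second component in $QH^r$, is Fredholm. So is $(A+T,Q)$. Consequently
\begin{equation}\label{eq:fredholm}
Q:\ker d\Phi\to QH^r\quad\text{is Fredholm.}
\end{equation}

We also claim that
\begin{equation}\label{eq:noncompact}
(\dot a,\dot b)\mapsto\dot a\quad\text{is not compact from }\ker d\Phi\text{ to }H^r .
\end{equation}
On $\ker d\Phi$, the operator $1-Q=-GT$ is compact. If \eqref{eq:noncompact} failed, \eqref{eq:fredholm} would make the tensor component of $Q$ compact on all of $H^r$. Its principal symbol would then vanish. The kernel of the symbol of $A$ would lie in $\{\dot a=0\}$, which has dimension $d$. But that kernel has dimension $N_d-1-m\ge2d-1>d$.

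\emph{Step 3: the fibers are manifolds.} The codimension of the range of $d\Phi$ is finite and upper semicontinuous near an elliptic pair. In any small neighborhood of that pair in $X\times C^\infty(\M)^F$, it takes its minimum on a nonempty open set, and this set contains smooth pairs. They are elliptic if the neighborhood is small. Call an elliptic pair \emph{regular} if, for some admissible $r$, the codimension is constant near it. Since $r$ can be arbitrarily large, regular pairs are open and dense in the $C^\infty$ topology.

Fix a regular pair, with its exponent $r$ and its point $z_0=(a_0,b_0)\in X$. Let $\Pi$ project onto the range of $d\Phi(z_0)$. Then $\Pi\Phi$ is a submersion near $z_0$. Constancy of the codimension makes $\Pi$ injective on the nearby ranges, so $\ker d(\Pi\Phi)=\ker d\Phi$ there. Thus $\Phi$ is constant on the local fibers of $\Pi\Phi$. Near $z_0$, the fiber of $\Phi$ is therefore a Hilbert submanifold $\mathcal F$ with tangent spaces $\ker d\Phi$. We shrink $\mathcal F$ around $z_0$ as needed.

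\emph{Step 4: smooth points are dense in $\mathcal F$.} Use the operators $A,G,Q$ at $z_0$. By \eqref{eq:fredholm}, there is a finite-dimensional space $E\subset QC^\infty$ such that $(z,e)\mapsto Q(z-z_0)+e$ is a submersion from $\mathcal F\times E$ to $QH^r$. Submersions are open, and $QC^\infty$ is dense in $QH^r$. Hence $Q(z-z_0)$ is smooth for a dense set of $z\in\mathcal F$. We show that each such $z=(a,b)$ is smooth.

Put $y=z-z_0$, and suppose that $y\in H^s$ for an integer $s\ge r$. Consider the components of $Ay$.
\begin{itemize}
\item The first component is zero.
\item The identity $\det(a_0^{-1}a)=1$ expresses the second as $\mathcal P(y)$, where $\mathcal P$ is a pointwise polynomial with smooth coefficients and no terms of degree less than two.
\item The other components are $\rho(\Lap_{z_0}-\Lap_z)v_i$, where $\Lap_z$ is the LB operator at $z$. The $v_i$ are smooth and are also positive-time taps at $z$. Lemma \ref{lem:analytic}(i), with exponent $s$, puts these components in $H^{s+2}$.
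\end{itemize}
Since $y=Qy+GAy$, we obtain $y-G_2\mathcal P(y)\in H^{s+1}$, where $G_2$ is the part of $G$ that acts on the second component.

Let $Z$ be a product of $s$ covariant derivatives along smooth vector fields. The commutator $[Z,G_2]$ has order $s-1$. The Sobolev product inequalities give $Z\mathcal P(y)-\mathcal P'(y)Zy\in H^1$. Therefore
\[
\big(1-G_2\mathcal P'(y)\big)Zy\in H^1 .
\]
The operator on the left is invertible on both $L^2$ and $H^1$ when $\|y\|_{C^1}$ is small, and this condition does not involve $s$. So $Zy\in H^1$ for every such $Z$, which gives $y\in H^{s+1}$. By induction, $z$ is smooth.

\emph{Step 5: the metrics are not all isometric.} We use the following theorem of Ebin \cite{ebin}. The orbit of a smooth metric under the $H^{r+1}$ diffeomorphisms is a closed submanifold of the space of $H^r$ metrics. Its tangent space at that metric consists of the Lie derivatives along $H^{r+1}$ vector fields.

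Suppose that such an orbit contained a nonempty open subset of $\mathcal F$. By Step 4, that subset contains a smooth point $(a,b)$. This point has the same taps as $z_0$ and is close to it, so it is elliptic and satisfies \eqref{eq:noncompact}. For every tangent vector $(\dot a,\dot b)$ there, $\dot a$ is the Lie derivative of the tensor density $a$ along some $Y\in H^{r+1}$. In coordinates, up to terms without derivatives of $Y$,
\[
\dot a^{ij}=-a^{ik}\partial_kY^j-a^{jk}\partial_kY^i+a^{ij}\partial_kY^k .
\]
On taking the divergence, the second derivatives from the last two terms cancel. Thus $\dot b^j=-a^{ik}\partial_i\partial_kY^j$ plus terms of lower order. Since $\dot b\in H^r$, elliptic regularity gives $Y\in H^{r+2}$, and so $\dot a\in H^{r+1}$. By the closed graph theorem and Rellich's theorem, this contradicts \eqref{eq:noncompact}.

Each orbit therefore meets $\mathcal F$ in a closed nowhere dense set. Finitely many orbits cannot contain the dense set of smooth points. Hence $\mathcal F$ contains infinitely many pairwise non-isometric smooth metrics. \qed

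\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

Let $\f$ satisfy Lemma \ref{lem:free}, and Lemma \ref{lem:cover} for the trivial covering. For $\mathbf c=(a,b)\in H^r(\mathcal V)$ near $\mathbf c_0=\mathbf c(g)$, put
\[
\Psi(\mathbf c)=\Big(b-\dv a+\tfrac12a\nabla\log\det a,\ \ \big((e^{-\Lap_{\mathbf c}}-S)S^kf^q\big)_{(q,k)\in I}\Big)\in H^{r-1}\times(H^{r+2})^m .
\]
The first component vanishes exactly when $\Lap_{\mathbf c}$ is the LB operator of the metric $a^{-1}$. The map $\Psi$ is real-analytic by Lemma \ref{lem:analytic}(i).

Suppose that $\Psi(\mathbf c)=0$ and that $\mathbf c\in H^s$ for an integer $s\ge r$. Then $\Lap_{\mathbf c}S^{k+1}f^q=\Lap_{\mathbf c}e^{-\Lap_{\mathbf c}}S^kf^q$ lies in $H^{s+2}$, and freeness gives $\mathbf c\in H^{s+2}$. So $\mathbf c$ is smooth, and Lemma \ref{lem:cover} gives $\mathbf c=\mathbf c_0$.

Freeness and Lemma \ref{lem:analytic}(ii) give $\|\dot{\mathbf c}\|_r\le C\|d\Psi(\mathbf c_0)\dot{\mathbf c}\|+\|T\dot{\mathbf c}\|$ for a compact operator $T$. Hence $d\Psi(\mathbf c_0)$ has closed range and finite-dimensional kernel. By the analytic inverse function theorem, there are local coordinates $(y,z)$ centered at $\mathbf c_0$ in which $\Psi=(y,\psi(y,z))$. Here $y$ lies in the range and $z$ in the kernel.

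The function $\|\psi(0,z)\|^2$ is analytic in finitely many variables and vanishes only at $z=0$. \L ojasiewicz's inequality \cite{loj} states that, near an isolated zero, a nonnegative analytic function is bounded below by a positive multiple of a power of the distance to that zero. So $\|\psi(0,z)\|\ge c|z|^p$ for some $p\ge1$. Since $\psi$ is locally Lipschitz,
\[
\|\Psi(\mathbf c)\|\ge c'(\|y\|+|z|^p)\ge c''\|\mathbf c-\mathbf c_0\|_r^p
\]
near $\mathbf c_0$. If $\|g'-g\|_{r+1}$ is small, this applies to $\mathbf c=\mathbf c(g')$, for which the first component of $\Psi$ is zero. Finally, $\|g'-g\|_r\le C\|\mathbf c(g')-\mathbf c_0\|_r$, which proves the claim with $\theta=1/p$. \qed

\end{document}
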